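# The Skin of the Davis-Wielandt Shell: A Short Proof of the Separation Theorem for Graphical Stability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the Davis-Wielandt (DW) separation theorem of Zhang, Yang, Ringh and Qiu. The theorem says that two $n$-dimensional subspaces of $\mathbb C^{2n}$ have disjoint DW shells exactly when they intersect trivially after every simultaneous unitary change of the input and output coordinates of one of them. We obtain it from a single norm identity. We also prove that this condition is equivalent to strict separation of the shells by a plane, and to separation of the rotated scaled relative graphs ($\theta$-SRGs) for some $\theta$. These proofs treat every $n$ alike and use neither the convexity of the shell for $n\geqslant3$ nor its ellipsoidal shape for $n=2$. As a supplement, we derive the weak separation result, which allows contact at the two poles under row rank conditions, from a left null vector and the symmetry of the shell under orthogonal complementation.

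**Index Terms**—Davis-Wielandt shell, graph separation, scaled relative graph, MIMO systems.

## I. Introduction

Graphical stability tests allow a feedback loop to be judged from pictures of its components. For scalar systems, the picture is the Nyquist plot. For multi-input multi-output (MIMO) linear systems there are several candidates, including gains [2], phases [3] and scaled relative graphs (SRGs) [4], [5]. Each certifies, frequency by frequency, that the graph of one component meets the inverse graph of the other only at zero.

Zhang, Yang, Ringh and Qiu [1] compare these tests by viewing them as projections of one 3-D set, the Davis-Wielandt (DW) shell. Their central result [1, Thm. V.1] concerns two $n$-dimensional subspaces of $\mathbb C^{2n}$. It identifies disjointness of the shells with trivial intersection along a unitary orbit, and extends the matrix results of Li, Poon and Sze [6, Thm. 2.1] and Lestas [7]. They also show that a suitably rotated SRG, the $\theta$-SRG, detects this condition exactly [1, Cor. 2-3)]. These tools have since been applied to robust stability [8] and to networks [9].

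The proofs in [1], however, divide into cases that the statements do not reflect. The separation theorem is proved with a QR decomposition, and vanishing inputs, vanishing outputs and $n=1$ are handled separately. The $\theta$-SRG equivalence rests on a convexity theorem for three Hermitian forms, which fails for $n=2$, so that dimension needs its own argument. The weak separation result [1, Prop. 4] further requires a normal form and a comparison of cross sections of two ellipsoids.

The statements below are those of [1]. Our contribution lies in the proofs:

- We prove the DW separation theorem in full from one norm identity, with no cases and no auxiliary lemma.
- We prove its equivalence with plane and $\theta$-SRG separation by one argument for all $n$. The only facts needed about the compact shell in the unit ball are that it is connected, reaches the unit sphere, and contains the boundary (the "skin") of its convex hull. All three are proved here.
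- We reduce weak separation to the identity $\mathbf{DW}(\mathcal A^\perp)=-\mathbf{DW}(\mathcal A)$ in a few lines, and prove that identity too.

The elementary ingredients are classical and are credited where they appear.

Sec. II defines the shell and proves its basic properties. Sec. III proves the main theorem. Sec. IV treats weak separation and feedback stability, and Sec. V concludes. The main theorem does not depend on Sec. IV or the Appendix.

*Notation.* We write $\mathbf i$ for the imaginary unit, $A^{\mathsf H}$ for the conjugate transpose, and $[u;y]$ for $u$ stacked on $y$. Thus $(I_2\otimes U)[u;y]=[Uu;Uy]$. We identify $\mathbb C\times\mathbb R$ with $\mathbb R^3$ and denote its closed unit ball by $\mathbf B$. The convex hull, interior and boundary of $S$ are $\mathbf{co}\,S$, $\operatorname{int}S$ and $\partial S$. The last two are always taken in $\mathbb R^3$, so a closed planar set is its own boundary. The open and closed right half-planes are $\mathbb C_+$ and $\overline{\mathbb C}_+$.

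## II. The Davis-Wielandt Shell of a Subspace

The shell originates with Wielandt [10] and Davis [11], and an account for operators is given in [12]. Its convexity in dimension at least three follows from the theorem of Au-Yeung and Poon [13], [14], which our main proof does not use.

### A. Subspaces, shells and θ-SRGs

Let $\mathcal G_r(n,2n)$, $n\geqslant1$, be the set of $n$-dimensional subspaces of $\mathbb C^{2n}$. A *basis pair* of such a subspace is a matrix $[X_1;X_2]$ with $n\times n$ blocks whose columns span it. For a nonzero $\xi=[u;y]$ with $u,y\in\mathbb C^n$, put

$$
\delta(\xi):=\frac{\bigl(2u^{\mathsf H}y,\ \|y\|^2-\|u\|^2\bigr)}{\|u\|^2+\|y\|^2}\in\mathbb C\times\mathbb R .
$$

This point is unchanged when $\xi$ is multiplied by a nonzero scalar. For $\theta\in\mathbb R$, let $\pi_\theta(w,v):=(\operatorname{Re}(e^{-\mathbf i\theta}w),v)$. Let $\Pi(w,v):=w/(1-v)$, with $\Pi(0,1):=\infty$, be the stereographic bijection from $\partial\mathbf B$ to $\mathbb C\cup\{\infty\}$.

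**Definition 1 (DW Shell and $\theta$-SRG [1]).** For a nonzero subspace $\mathcal A\subseteq\mathbb C^{2n}$,

$$
\begin{aligned}
\mathbf{DW}(\mathcal A)&:=\{\delta(\xi):\xi\in\mathcal A\setminus\{0\}\},\\
\mathbf{SRG}_\theta(\mathcal A)&:=\{\Pi(p):p\in\partial\mathbf B,\ \pi_\theta(p)\in\pi_\theta\mathbf{DW}(\mathcal A)\}.
\end{aligned}
$$

The second formula is the two-step projection of [1, Def. 3]. Each point of the shell slides along its $\pi_\theta$-fiber, in both directions, to the unit sphere, and $\Pi$ is then applied.

For a real affine function $\ell(w,v)=c+\operatorname{Re}(\bar\eta w)+\nu v$, direct expansion gives

$$
\|\xi\|^2\,\ell(\delta(\xi))=\xi^{\mathsf H}E_\ell\,\xi,\qquad
E_\ell:=\begin{bmatrix}c-\nu&\bar\eta\\ \eta&c+\nu\end{bmatrix}\otimes I_n. \tag{1}
$$

### B. Basic properties

**Lemma 1 (Basic Properties).** Let $\mathcal A$ be a nonzero subspace of $\mathbb C^{2n}$.

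1) $\mathbf{DW}(\mathcal A)$ is a compact connected subset of $\mathbf B$.
2) If $\dim\mathcal A=n$, then $\mathbf{DW}(\mathcal A)$ meets $\partial\mathbf B$.
3) $\partial\,\mathbf{co}\,\mathbf{DW}(\mathcal A)\subseteq\mathbf{DW}(\mathcal A)$.

*Proof:* 1): The shell is a continuous image of the unit sphere of $\mathcal A$. For a unit vector $\xi=[u;y]$,

$$
1-\|\delta(\xi)\|^2=4\bigl(\|u\|^2\|y\|^2-|u^{\mathsf H}y|^2\bigr)\geqslant0. \tag{2}
$$

2): Take a basis pair $[X_1;X_2]$. The homogeneous polynomial $\det(\alpha X_1+\beta X_2)$ has a zero $(\alpha,\beta)\neq(0,0)$. Hence $u=X_1z$ and $y=X_2z$ are linearly dependent for some $z\ne0$, which gives equality in (2).

3): Let $x$ be a boundary point of the hull. Choose a nonconstant affine $\ell$ with $\ell(x)=0$ and $\ell\geqslant0$ on the shell. Then $x$ is a convex combination of points of $F:=\mathbf{DW}(\mathcal A)\cap\{\ell=0\}$, so it suffices to show that $F$ is convex.

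Let $\xi,\xi'\in\mathcal A$ give distinct points $\delta(\xi),\delta(\xi')$ of $F$. In particular, $\xi$ and $\xi'$ are linearly independent. Write the line through the two points as $\{\ell=m=0\}$ with $m$ affine. By (1), the forms of $E_\ell$ and $E_m$ vanish at both vectors. The first form is positive semidefinite on $\mathcal A$, so $\xi^{\mathsf H}E_\ell\xi'=0$ by the Cauchy-Schwarz inequality. After multiplying $\xi'$ by a unimodular scalar, we also have $\operatorname{Re}(\xi^{\mathsf H}E_m\xi')=0$.

Both forms now vanish at $\xi_t:=(1-t)\xi+t\xi'\neq0$ for all $t\in[0,1]$. The path $\delta(\xi_t)$ therefore stays in $F$ and on the line, so it covers the segment between its endpoints. ∎

*Remark II.1:* These properties are known. Property 3) is the Toeplitz-Hausdorff theorem applied to a face of the hull, and the phase adjustment is a standard way to prove that theorem [15]. See [16] for background on joint numerical ranges.

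## III. Separation Conditions and Their Equivalence

### A. DW separation theorem

The equivalence of 1)–3) below is [1, Thm. V.1]. Conditions 4) and 5) add [1, Prop. 3-1)] and [1, Cor. 2-3)], where $\mathcal T$ is written as an inverse subspace.

**Theorem III.1 (DW Separation).** Suppose that $\mathcal S,\mathcal T\in\mathcal G_r(n,2n)$ have basis pairs $[X_1;X_2]$ and $[Y_1;Y_2]$. Then these five conditions are equivalent:

1) $\mathbf{DW}(\mathcal S)\cap\mathbf{DW}(\mathcal T)=\emptyset$;
2) $((I_2\otimes U)\mathcal S)\cap\mathcal T=\{0\}$ for every unitary $U\in\mathbb C^{n\times n}$;
3) $\begin{bmatrix}UX_1&Y_1\\UX_2&Y_2\end{bmatrix}$ is invertible for every unitary $U\in\mathbb C^{n\times n}$;
4) some real affine function is positive on $\mathbf{DW}(\mathcal S)$ and negative on $\mathbf{DW}(\mathcal T)$;
5) $\mathbf{SRG}_\theta(\mathcal S)\cap\mathbf{SRG}_\theta(\mathcal T)=\emptyset$ for some $\theta\in[0,\pi)$.

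*Proof:* **1) ⇔ 2):** If $[u;y]$ is a unit vector with $\delta([u;y])=(w,v)$, then for all $\alpha,\beta\in\mathbb C$,

$$
\|\alpha u+\beta y\|^2=\tfrac{1-v}{2}|\alpha|^2+\tfrac{1+v}{2}|\beta|^2+\operatorname{Re}(\bar\alpha\beta w). \tag{3}
$$

Suppose that unit vectors $[u;y]\in\mathcal S$ and $[u';y']\in\mathcal T$ give the same point $(w,v)$. By (3), the rule

$$
\alpha u+\beta y\ \longmapsto\ \alpha u'+\beta y'
$$

preserves norms. In particular, it sends a vanishing combination to zero, so it is a well-defined linear isometry of $\operatorname{span}\{u,y\}$ onto $\operatorname{span}\{u',y'\}$. Extend it to a unitary $U$ by matching orthonormal bases of the two orthogonal complements, which have equal dimension. Then $[Uu;Uy]=[u';y']$, so 2) fails.

Conversely, $\delta([Uu;Uy])=\delta([u;y])$ for every unitary $U$. A nonzero vector of $((I_2\otimes U)\mathcal S)\cap\mathcal T$ therefore gives a point of both shells.

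**2) ⇔ 3):** The two block columns are bases of $(I_2\otimes U)\mathcal S$ and $\mathcal T$.

**1) ⇒ 4):** Put $K:=\mathbf{co}\,\mathbf{DW}(\mathcal S)$ and $L:=\mathbf{co}\,\mathbf{DW}(\mathcal T)$. If 4) fails, these compact convex sets intersect. A boundary point of $K\cap L$ lies in $\partial K$ or in $\partial L$, and by symmetry we may assume the latter. Then $\mathbf{DW}(\mathcal T)$ meets $K$ by Lem. 1-3). By Lem. 1-2), it also has a point on $\partial\mathbf B$, and hence outside $\operatorname{int}K$. Being connected, it meets $\partial K$. Since $\partial K\subseteq\mathbf{DW}(\mathcal S)$, condition 1) fails.

**4) ⇒ 5) ⇒ 1):** The map $\Pi$ is injective on $\partial\mathbf B$, and every $\pi_\theta$-fiber through a point of $\mathbf B$ meets $\partial\mathbf B$. Thus the two $\theta$-SRGs are disjoint exactly when

$$
\pi_\theta\mathbf{DW}(\mathcal S)\cap\pi_\theta\mathbf{DW}(\mathcal T)=\emptyset. \tag{4}
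$$

Any real affine function can be written as $c+r\operatorname{Re}(e^{-\mathbf i\theta}w)+\nu v$ with $c,r,\nu\in\mathbb R$ and $\theta\in[0,\pi)$. It then depends only on $\pi_\theta(w,v)$. Hence condition 4) gives (4) for this $\theta$, and (4) clearly implies condition 1). ∎

*Remark III.1:* Identity (3) says that a point of the shell is a normalized Gram matrix of $u$ and $y$. The isometry built from it is the textbook argument that a Gram matrix determines its vectors up to a unitary map (cf. [17, Thm. 7.3.11]). The same fact is known in quantum theory as the uniqueness of purifications [18]. The equivalence 1) ⇔ 2) uses neither Lem. 1 nor the dimensions of $\mathcal S$ and $\mathcal T$.

### B. Comparison with the earlier proof

The argument of [1, App. II] also aligns two pairs of vectors, but it first normalizes $u$ and $y$ individually. That step creates the exceptional cases and makes it necessary to reconcile two scale factors afterwards. Normalizing the stacked vector and mapping the whole span at once removes both problems.

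The idea that contact with the unit sphere prevents nesting is taken from [1], where it settles $n=2$. Combined with Lem. 1-3), it settles every $n$, so the shape of the shell never has to be determined. Table I lists the differences.

**TABLE I:** Ingredients of the two proofs.

| Statement | In [1] | Here |
|---|---|---|
| 1) ⇔ 2) | Three cases for the vectors, and a QR lemma with two cases for $n$ | Identity (3) |
| 1) ⇒ 4) | Cited convexity for $n\geqslant3$; cited ellipsoid description and non-nesting for $n=2$ | Lem. 1 and one connectedness argument |
| 4) ⇒ 5) | Two cases for the plane, and stereographic images of circles | An affine function factors through some $\pi_\theta$ |

## IV. Graphical Stability Analysis

### A. Weak DW separation

When a pole of one loop component coincides with a zero of the other, the two shells share $(0,1)$ or $(0,-1)$. Such contact is harmless under two rank conditions [1, Prop. 4]. We deduce this from the following symmetry, which appears as [1, Lem. 3-5)] but is not used there for this purpose.

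**Lemma 2.** For $\mathcal A\in\mathcal G_r(n,2n)$, we have $\mathbf{DW}(\mathcal A^\perp)=-\mathbf{DW}(\mathcal A)$.

*Proof:* See the Appendix. This is the only proof in the paper that distinguishes values of $n$. ∎

**Proposition 1 (Weak DW Separation).** In the setting of Thm. III.1, assume that $[X_1\ \ Y_1]$ and $[X_2\ \ Y_2]$ have full row rank and that

$$
\mathbf{DW}(\mathcal S)\cap\mathbf{DW}(\mathcal T)\subseteq\{(0,1),(0,-1)\}.
$$

Then $\mathcal S\cap\mathcal T=\{0\}$.

*Proof:* Otherwise $\dim(\mathcal S+\mathcal T)<2n$, so there is a nonzero $\zeta=[a;b]\in\mathcal S^\perp\cap\mathcal T^\perp$. This means that

$$
a^{\mathsf H}[X_1\ \ Y_1]+b^{\mathsf H}[X_2\ \ Y_2]=0 .
$$

By Lem. 2, $-\delta(\zeta)$ lies in both shells and so equals $(0,\pm1)$. Hence exactly one of $a,b$ is zero, which contradicts one of the rank conditions. ∎

We call a pair satisfying the hypotheses of Prop. 1 *weakly separated*. By Thm. III.1-3) with $U=I$, this includes every pair with disjoint shells or disjoint $\theta$-SRGs.

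### B. Pointwise and boundary stability conditions

For completeness, we recover [1, Thms. VI.1 and VI.2]. This step follows [1], and we claim no simplification of it.

Let $G,H$ be proper real rational $n\times n$ matrices, with right coprime factorizations $N_GD_G^{-1}$ and $N_HD_H^{-1}$ over the proper stable rational functions. Put $\Omega:=\overline{\mathbb C}_+\cup\{\infty\}$ and

$$
\chi:=\det\begin{bmatrix}D_G&N_H\\N_G&D_H\end{bmatrix}=\det D_G\,\det D_H\,\det(I-GH). \tag{5}
$$

We use the following standard facts [19], with poles counted by McMillan multiplicity.

- For $s\in\Omega$, the matrices $[D_G(s);N_G(s)]$ and $[N_H(s);D_H(s)]$ have rank $n$. We denote their ranges by $\mathcal G(s)$ and $\mathcal H^{-1}(s)$.
- The poles of $G$ and $H$ in $\Omega$ are the zeros of $\det D_G$ and $\det D_H$ there.
- If $\chi\not\equiv0$, the closed loop $G\#H:=\left[\begin{smallmatrix}I&-H\\-G&I\end{smallmatrix}\right]^{-1}$ exists, and its poles in $\Omega$ are the zeros of $\chi$ there. It is *internally stable* if there are none.

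For $\chi\not\equiv0$, let $\mathcal D$ be the Nyquist contour, indented into $\mathbb C_+$ at the imaginary poles of $G$ and $H$. As usual, its radius is so large and its indentations so small that it encloses all zeros of $\chi\det D_G\det D_H$ in $\mathbb C_+$ and passes through every imaginary zero of $\chi$ that is not an open-loop pole.

**Corollary 1.** Let $G,H$ be as above.

1) *Pointwise condition:* If $\mathcal G(s)$ and $\mathcal H^{-1}(s)$ are weakly separated for every $s\in\Omega$, then $G\#H$ is internally stable.
2) *Boundary condition:* Assume that $\det(I-G(\infty)H(\infty))\ne0$, that $\mathcal G(s)$ and $\mathcal H^{-1}(s)$ are weakly separated at each imaginary pole of $G$ or $H$, and that
$$
\mathbf{DW}(\operatorname{diag}(I,\mu I)\,\mathcal G(s))\cap\mathbf{DW}(\mathcal H^{-1}(s))=\emptyset\quad\text{for all }s\in\mathcal D,\ \mu\in[0,1].
$$
Then $G\#H$ has no poles on $\mathbf i\mathbb R\cup\{\infty\}$, and it has as many poles in $\mathbb C_+$ as $G$ and $H$ together.

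*Proof:* 1): By Prop. 1, $\chi$ has no zeros in $\Omega$.

2): Apply Thm. III.1 with $U=I$ to the basis pairs $[I;\mu G(s)]$ and $[H(s);I]$. This gives $\det(I-\mu GH)\neq0$ on $\mathcal D$ for all $\mu\in[0,1]$. The case $\mu=1$, Prop. 1 and the assumption at $\infty$ show that $\chi$ has no zeros on $\mathbf i\mathbb R\cup\{\infty\}$. Letting $\mu$ decrease to $0$ shows that $\det(I-GH)$ has winding number zero along $\mathcal D$. The argument principle applied to (5) gives the pole count. ∎

## V. Conclusions

For two $n$-dimensional subspaces of $\mathbb C^{2n}$, the DW separation theorem follows from the fact that a point of the shell determines the norms of all combinations of an input and its output. The plane and $\theta$-SRG forms follow because each shell is connected, reaches the unit sphere, and contains the boundary of its convex hull. The exact shape of the shell enters only in the weak separation result, through the symmetry under orthogonal complementation.

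## Appendix: Proof of Lemma 2

Put $K:=\mathbf{co}\,\mathbf{DW}(\mathcal A)$. We first prove the identity for the hulls, and then show that $K$ and $n$ determine the shell. Step 1 is the inertia argument behind the dualization lemma of robust control [20]. Step 2 is classical [11], [13], and uses a deformation in the spirit of [14].

*Step 1: $\mathbf{co}\,\mathbf{DW}(\mathcal A^\perp)=-K$.* Suppose that $-\delta(\zeta)\notin K$ for a unit vector $\zeta\in\mathcal A^\perp$. Choose $\ell$ as in (1), positive on $K$ and negative at $-\delta(\zeta)$. Since $\ell$ takes both signs on $\mathbf B$, we have $d:=c^2-|\eta|^2-\nu^2<0$. This number is the determinant of the $2\times2$ factor in (1), so $E_\ell$ is invertible and has exactly $n$ positive eigenvalues. Moreover, $dE_\ell^{-1}$ is the matrix that (1) assigns to $p\mapsto\ell(-p)$. For $\xi:=E_\ell^{-1}\zeta$ we therefore have

$$
\xi^{\mathsf H}E_\ell\xi=\frac{\ell(-\delta(\zeta))}{d}>0,\qquad
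z^{\mathsf H}E_\ell\xi=z^{\mathsf H}\zeta=0\quad(z\in\mathcal A).
$$

Thus $\xi\notin\mathcal A$, and the form of $E_\ell$ is positive definite on the $(n+1)$-dimensional space $\mathcal A+\mathbb C\xi$. This is a contradiction, so $\mathbf{DW}(\mathcal A^\perp)\subseteq-K$. Exchanging $\mathcal A$ and $\mathcal A^\perp$ gives equality of the hulls.

*Step 2: $\mathbf{DW}(\mathcal A)$ equals $\partial K$ if $n\leqslant2$, and $K$ if $n\geqslant3$.* For $n=1$, the shell is a point.

For $n=2$, let the columns of $X$ be an orthonormal basis of $\mathcal A$. For unit $z\in\mathbb C^2$, the point $\delta(Xz)$ depends linearly on $zz^{\mathsf H}$. The matrices $zz^{\mathsf H}$ form a sphere in the 3-D affine space of Hermitian $2\times2$ matrices of trace one. The shell is thus an affine image of a sphere, so it is either an ellipsoidal surface or a planar set. In both cases it lies in $\partial K$, and Lem. 1-3) gives equality.

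For $n\geqslant3$, let $x$ lie between distinct points $\delta(\xi),\delta(\xi')$, with $\xi,\xi'\in\mathcal A$. On the connected Grassmannian of 2-D subspaces $\mathcal V\subseteq\mathcal A$, consider the continuous function

$$
h(\mathcal V):=\min_{q\in\partial\mathbf B}\ \max_{p\in\mathbf{DW}(\mathcal V)}\ q\cdot(p-x).
$$

It is nonnegative at $\operatorname{span}\{\xi,\xi'\}$. Now fix a nonconstant affine $\ell$ with $\ell(x)=0$. Since $n\geqslant3$, the compression of $E_\ell$ to $\mathcal A$ has two eigenvalues that are both nonnegative or both nonpositive. At the span of two corresponding orthonormal eigenvectors, (1) gives $h\leqslant0$.

Hence $h(\mathcal V)=0$ for some $\mathcal V$, which says that $x\in\partial\,\mathbf{co}\,\mathbf{DW}(\mathcal V)$. By Lem. 1-3), $x\in\mathbf{DW}(\mathcal V)\subseteq\mathbf{DW}(\mathcal A)$. The shell is therefore convex.

Since $\dim\mathcal A^\perp=n$, Step 2 applies to both $\mathcal A$ and $\mathcal A^\perp$, and Step 1 yields the lemma. ∎
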